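# Superintegrability of Sub-Riemannian Problems on 3D Contact Manifolds with Two Commuting Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-dimensional contact sub-Riemannian structures with two commuting Killing fields and four independent integrals polynomial in momenta are classified, with no restriction on the degree. Besides left-invariant structures there is exactly one family, which depends on an arbitrary polynomial. It contains complete non-homogeneous structures on $\mathbb R^3$ for which the least degree of a fourth integral is arbitrarily high. It is also shown that no 3D contact structure has five independent polynomial integrals.

## 1. Introduction

Let $M$ be a connected smooth 3-manifold, $\Delta\subset TM$ a contact distribution, and $f_1,f_2$ a local orthonormal frame of a sub-Riemannian (SR) metric on $\Delta$. The corresponding SR problem is
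$$\dot q=u_1f_1(q)+u_2f_2(q),\qquad q(0)=q_0,\quad q(t_1)=q_1,\qquad \int_0^{t_1}\sqrt{u_1^2+u_2^2}\,dt\to\min .$$
By the Pontryagin maximum principle, its geodesics are described by the Hamiltonian
$$H(\lambda)=\tfrac12\left(\langle\lambda,f_1\rangle^2+\langle\lambda,f_2\rangle^2\right),\qquad\lambda\in T^*M,$$
see [2]. By an *integral* we mean a function that commutes with $H$ and is polynomial in momenta, with smooth, possibly complex, coefficients. We call the structure *superintegrable* if it has four functionally independent integrals.

The Heisenberg group is superintegrable [13]. Kruglikov [8] proved Liouville integrability of left-invariant structures on 3D Lie groups, and Mashtakov and Sachkov [10] proved superintegrability on unimodular groups by means of the three right-invariant Hamiltonians. Left-invariant examples in higher dimensions appear in [3, 9], and [9] studies how integrability is related to the amount of symmetry.

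We ask whether the theorem of [10] has a converse: *is a superintegrable 3D contact structure locally left-invariant?* For Riemannian surfaces homogeneity is not necessary [7, 11, 14], but we know of no earlier non-homogeneous example in 3D contact SR geometry.

We show that the converse is false, and we find all counterexamples with two commuting Killing fields. They are given by
$$H=\frac1{2U(\tau)}\left(\frac{p^2}{w(\tau)^2}+(\xi+\eta\tau)^2\right),\tag{1}$$
where $U$ and $w$ are polynomials, not both constant, and $\deg U\le2$ (Theorems 2 and 4). Here $p,\xi,\eta$ are the momenta of the coordinates $\tau,x,z$. We also prove that four integrals is the maximum for every 3D contact structure (Theorem 1), and give a superintegrable structure with only one Killing field (Theorem 3).

Several ideas are borrowed. The passage to leading terms of integrals goes back to Ziglin [15]. The Jordan form of a Killing field acting on integrals is used as in Matveev and Shevchishin [11]. The end of the proof of Lemma 4 is a variant of the Harris–Sibuya theorem [6]. Excluding singular and inflection points of an algebraic curve, and then counting, is modelled on the study of polynomially integrable billiards [4, 5].

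## 2. Number of independent integrals

Denote by $\mathcal K_d$ the space of integrals homogeneous of degree $d$ in momenta. Homogeneous components of an integral are integrals. Throughout, $\ell=\xi+\eta\tau$.

**Theorem 1.** *For every 3D contact SR structure, $\dim\mathcal K_d\le\binom{d+3}3$, with equality for the Heisenberg group. In particular, there are at most four functionally independent integrals.*

*Proof.* Consider first the Heisenberg Hamiltonian $H_0=\frac12(p^2+\ell^2)$. It has the independent linear integrals
$$\xi,\qquad\eta,\qquad L_1=p+\eta x,\qquad L_2=\xi\tau-px+\tfrac12\eta(\tau^2-x^2),$$
and $2H_0=\xi^2+L_1^2+2\eta L_2$. For $\eta\ne0$ use the coordinates $\xi,\eta,L_1,p,\ell$ and $z+\xi x/\eta+p\ell/(2\eta^2)$. The flow rotates $(p,\ell)$ and translates the last coordinate with speed $H_0/\eta$. So an integral polynomial in all variables lies in $\mathbb C[\eta^{\pm1},\xi,L_1,L_2]$. Negative powers of $\eta$ cannot occur, since $\xi,L_1,L_2$ remain independent on $\eta=0$. Thus such integrals of degree $d$ form a space of dimension $\binom{d+3}3$.

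Now take an arbitrary structure. Suppose an integral vanishes over an open set $O$. Any point $q$ near $\partial O$ is joined to $O$ by a geodesic, so the integral vanishes on an open subset of $T_q^*M$, and hence on $T_q^*M$. It therefore vanishes everywhere.

Consequently, linearly independent integrals are independent over every open set. By the standard Wronskian argument, finitely many of them have independent Taylor series at some point. Choose Darboux coordinates there in which the nilpotent approximation is $H_0$, and give $\tau,x,z,p,\xi,\eta$ the weights $1,1,2,-1,-1,-2$. The lowest-weight part of the Taylor series of an integral commutes with $H_0$. The lowest-weight parts of a space of series span a space of the same dimension. This proves the bound.

Five independent integrals would give at least $cd^5$ linearly independent products of degree at most $d$, for some $c>0$ and large $d$. The bound allows only $\binom{d+4}4$. ∎

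## 3. Sub-Riemannian structures with two commuting symmetries

Let two commuting Killing fields be linearly independent at a point. They preserve the normalized contact form $\theta$, so $d\theta$ vanishes on this pair, and they do not span $\Delta$. Rectifying them and the unit horizontal field orthogonal to the horizontal direction of their orbits, we get local coordinates in which the Killing fields are $\partial_x,\partial_z$ and
$$f_1=\partial_y,\qquad f_2=\gamma_1(y)\partial_x+\gamma_2(y)\partial_z .$$
The contact condition is $\det(\gamma,\gamma_y)\ne0$, where $\gamma=(\gamma_1,\gamma_2)$. We may assume $\gamma_1>0$ and take $\tau=\gamma_2/\gamma_1$ as a coordinate, ranging over an interval. Put
$$g=1/\gamma_1,\qquad U=g^2,\qquad dy=wg\,d\tau,\qquad h=wU .$$
Then $H$ has the form (1) with smooth $U,w$, which we may take positive. A prime on a function of one variable denotes its derivative.

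A linear change of $(x,z)$ acts by
$$\tilde\tau=\frac{c+d\tau}{a+b\tau},\qquad\tilde U=\frac U{(a+b\tau)^2},\qquad\tilde w=\frac{(a+b\tau)^3}{ad-bc}\,w .\tag{2}$$
Orders of $U,w,h$ at $\tau=\infty$ are always understood through (2).

We distinguish three types of structures:

- **(I)** $\gamma_y=A\gamma$ for a constant matrix $A$.
- **(II)** $U$ and $1/h$ are polynomials of degrees at most $2$ and $1$.
- **(III)** After a real change (2), $U$ and $w$ are polynomials and $\deg U\le2$.

In type I the frame generates a 3-dimensional Lie algebra, so the structure is locally left-invariant. A fourth integral is $p_y+\langle(\xi,\eta),A(x,z)\rangle$.

In type II we can make $h$ constant by (2). The structure is then the connection $dz-\tau\,dx$ over the metric $h^2d\tau^2/U+U\,dx^2$. This metric has constant curvature $-U''/(2h^2)$, and the curvature of the connection is a constant multiple of its area form. So the structure is locally isometric to the standard one on the Heisenberg group, $\mathrm{SU}(2)$ or $\mathrm{SL}(2)$ [1], and is superintegrable [10].

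**Remark.** If finitely many points divide the interval into pieces of types I–III, then the structure has one type throughout. Indeed, on each piece $\gamma(y)$ extends analytically across the dividing points: in types II and III, $U$ and $w$ are rational with finite positive limits. Adjacent pieces have the same Taylor series, so they continue each other.

On the level $2H=1$ we have $p=\pm wR$, where $R=\sqrt{U-\ell^2}$. In invariant terms,
$$wR\,d\tau=\sqrt{1-W^2}\,dy,\qquad W=\ell/g=\xi\gamma_1+\eta\gamma_2 .$$
Put $\sigma=-\xi/\eta$ and $\varepsilon=1/\eta$. For small $\varepsilon>0$, the coordinate $\tau$ oscillates between two zeros $\tau_\pm$ of $R$ near $\sigma$. Define the action
$$I(\xi,\eta)=\int_{\tau_-}^{\tau_+}wR\,d\tau .$$
Taking $W$ as the variable of integration shows that $I$ is smooth in $(\sigma,\varepsilon)$ up to $\varepsilon=0$. Lagrange inversion of $\tau=\sigma+\varepsilon Wg(\tau)$ gives its Taylor series:
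$$I\sim\frac\pi2\sum_{j\ge0}\frac{(hU^j)^{(2j)}(\sigma)}{4^j\,j!\,(j+1)!}\,\varepsilon^{2j+1}.\tag{3}$$
For holomorphic $U,w$ the same holds with complex parameters.

**Lemma 1.** *If a nonzero constant vector field on the $(\xi,\eta)$-plane annihilates $I$, then the structure has type II.*

*Proof.* By (2) we can make this field $\partial_\xi$. In the real smooth case we first take its real or imaginary part, and use the Remark if the new $\gamma_1$ has a zero. Now all coefficients in (3) are constant. The first two are multiples of $h$ and $(hU)''$. ∎

Consider a function
$$F=\alpha x+\beta z+B+\frac pw\,P,\tag{4}$$
where $\alpha,\beta,B,P$ are polynomials in $H,\xi,\eta$, the coefficients of $\alpha,\beta$ are constant, and those of $B,P$ depend on $\tau$. Along trajectories $dx/d\tau=-\partial p/\partial\xi$ and $dz/d\tau=-\partial p/\partial\eta$. Separating the parts even and odd in $p$, we see that $F$ is an integral if and only if $B_\tau=0$ and
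$$w\,\mathcal V(R)=(RP)_\tau,\qquad\mathcal V=\alpha\partial_\xi+\beta\partial_\eta.\tag{5}$$
Here $R=\sqrt{2HU-\ell^2}$ and $H$ is a parameter. Unless stated otherwise we set $2H=1$. Then (5) reads
$$-w\ell(\alpha+\tau\beta)=\left(\tfrac12U'-\eta\ell\right)P+(U-\ell^2)P_\tau .\tag{6}$$
Subscripts on polynomials in $(\xi,\eta)$ will denote homogeneous components.

**Lemma 2.** *Let (6) hold.*

1. *If $\mathcal V=0$, then $P=0$. If $\mathcal V$ has degree $m$, then $\deg P=m-1$ and*
$$(\ell P_{m-1})_\tau=w(\alpha_m+\tau\beta_m).\tag{7}$$
2. *If $U,w$ belong to a differential field $K\supset\mathbb C(\tau)$ of meromorphic functions, then so do the coefficients of $P$.*

*Proof.* If $P\ne0$ has degree $n$, the top component on the right of (6) is $-\ell(\ell P_n)_\tau$. It is nonzero, since a nonzero polynomial independent of $\tau$ cannot be divisible by $\xi+\eta\tau$ for all $\tau$. This gives item 1.

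Write $P=\sum_kC_k(\tau,\eta)(\ell-g)^k$. The coefficient of $(\ell-g)^k$ on the right of (6) is $-(2k+1)g(\eta-g')C_k$ plus terms involving earlier $C_j$. So the coefficients of $P$ lie in $K(g)$. By item 1 the solution is unique, hence fixed by the Galois group of $K(g)/K$. ∎

Every integral independent of $x,z$ has the form (4) with $\mathcal V=0$. It is therefore a polynomial in $H,\xi,\eta$.

**Lemma 3.** *Suppose some element of $\mathcal K_d$ is not a polynomial in $H,\xi,\eta$. Then the structure has type II, or $\mathcal K_d$ contains an integral (4) with $\mathcal V\ne0$.*

*Proof.* The commuting operators $\partial_x,\partial_z$ act on the finite-dimensional space $\mathcal K_d$ and are not both zero. If both are nilpotent, there is $F\in\mathcal K_d$ such that $F_x,F_z$ are independent of $x,z$ and not both zero. This $F$ has the form (4).

Otherwise there is a nonzero integral $e^{c_1x+c_2z}F_0$ with $(c_1,c_2)\ne0$ and $F_0$ independent of $x,z$. It vanishes on no open set. During one oscillation of $\tau$, the point $(x,z)$ is shifted by $-2(I_\xi,I_\eta)$. Hence $c_1I_\xi+c_2I_\eta\in\pi i\mathbb Z$. This function is continuous and tends to zero with $\varepsilon$, so it vanishes. Apply Lemma 1. ∎

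## 4. Non-homogeneous superintegrable structures

**Theorem 2.** *Let $U,w$ be polynomials, positive on an interval, with $\deg U\le2$.*

1. *The structure (1) is superintegrable.*
2. *Unless $U$ and $w$ are both constant, it is not locally homogeneous on any open set.*
3. *If $U=1$ and $\deg w=N\ge1$, then the least degree of an integral that is not a polynomial in $H,\xi,\eta$ equals $2N+1$. If moreover $w>0$ on $\mathbb R$, the structure is complete on $\mathbb R^3$.*

*Proof.* (1) Keep $H$ as a parameter. Then $R^2$ is quadratic in $\tau$ with leading coefficient $A=HU''-\eta^2$, and
$$(\tau^kR)_\tau=\frac{(k+1)A\tau^{k+1}+\text{lower powers of }\tau}R .$$
Lowering degrees by this formula, we get
$$wR_\xi=\frac{c_1}R+(RT_1)_\tau,\qquad wR_\eta=\frac{c_2}R+(RT_2)_\tau,\tag{8}$$
with $c_i\in\mathbb R[H,\xi,\eta,A^{-1}]$ and $T_i$ polynomial in $\tau$ over this ring. Integration between $\tau_\pm$ shows that $(c_1,c_2)$ is a nonzero multiple of $(I_\xi,I_\eta)\not\equiv0$. By (5), for large $k$,
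$$F=A^k\Big(c_2x-c_1z+\frac pw(c_2T_1-c_1T_2)\Big)$$
is an integral. It depends on $(x,z)$, so it is independent of $H,\xi,\eta$. The brackets of these four integrals are polynomials in $H,\xi,\eta$ and form a matrix of rank 2. Thus the system is also superintegrable in the noncommutative sense used in [10].

(2) The Reeb field of $\theta=h(dz-\tau\,dx)$ is $f_0=h^{-1}\partial_z-(1/h)'(\partial_x+\tau\partial_z)$, and
$$[f_1,f_0]=-\frac{(1/h)''}w\,f_2,\qquad[f_2,f_0]=0 .$$
So the metric invariant $\chi$ of [1] equals $|(1/h)''|/(2w)$. If the polynomial $h$ is not constant, then $\chi^2$ is a nonzero rational function tending to zero at infinity. It is constant on no interval.

(3) We have $I=\eta^{-N-1}D(\xi,\eta)$, where
$$D=\int_{-1}^1\eta^Nw\Big(\frac{s-\xi}\eta\Big)\sqrt{1-s^2}\,ds$$
is a polynomial with components of degrees $N,N-2,\dots$. The polynomial $\bar D(\xi)=D(\xi,0)$ is a nonzero multiple of $\int_{-1}^1(s-\xi)^N\sqrt{1-s^2}\,ds$. It has degree $N$, and $\bar D(\pm1)\ne0$. Integrating the $s$-derivative of $(s-\xi)^{N-1}(1-s^2)^{3/2}$ gives
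$$(1-\xi^2)\bar D''+(2N+1)\xi\bar D'-N(N+2)\bar D=0 .$$
Hence $\bar D$ has only simple roots.

The field
$$\hat{\mathcal V}=\big((N+1)D-\eta D_\eta\big)\partial_\xi+\eta D_\xi\,\partial_\eta$$
has degree $N$ and annihilates $I$. Its components are coprime: a common factor would keep its degree on $\eta=0$ and would divide both $\bar D$ and $\bar D'$ there. Equation (5) implies $\mathcal VI=0$, so every solution has $\mathcal V=\varphi\hat{\mathcal V}$ with a polynomial $\varphi$.

By (8), equation (5) for $\hat{\mathcal V}$ has a solution $\hat P$ polynomial in $\tau,\xi,\eta^{\pm1}$. By uniqueness, $P=\varphi\hat P$. Integrating (5) from $\ell=1$, we find
$$R\hat P=\hat{\mathcal V}(\eta^{-N-1}Z),\qquad Z=\int_1^\ell\eta^Nw\Big(\frac{s-\xi}\eta\Big)\sqrt{1-s^2}\,ds .$$
For $|\xi|<1$ and $\bar Z=Z|_{\eta=0}$, this gives
$$R\hat P=(N+1)\,\eta^{-N-1}\big(\bar D\bar Z'-\bar D'\bar Z+O(\eta)\big).$$
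The Wronskian is nonzero, because $\bar Z\not\equiv0$, $\bar Z(1)=0$ and $\bar D(1)\ne0$. So $P$ is a polynomial exactly when $\eta^{N+1}$ divides $\varphi$. The structure is not of type II, so Lemma 3 gives the lower bound $2N+1$.

For $\varphi=\eta^{N+1}$, the components of $\mathcal V$ are odd polynomials of degree at most $2N+1$, and $P$ is even of degree $2N$. Making them homogeneous with powers of $2H$ gives an integral of degree $2N+1$.

Finally, if $w>0$ on $\mathbb R$, then $y=\int w\,d\tau$ ranges over $\mathbb R$. Horizontal curves satisfy $ds^2=dx^2+dy^2$ and $dz=\tau(y)\,dx$, so closed balls are compact. ∎

The fourth integral can already be quadratic. For $U=\tau$ and $w=1$,
$$H=\frac{p^2+(\xi+\eta\tau)^2}{2\tau},\qquad F=(4\xi\eta-3H)x+2\eta^2z+p(3\xi+\eta\tau).$$
This is an SR analogue of the Darboux–Koenigs surface studied in [7].

Two symmetries are not necessary either.

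**Theorem 3.** *The structure $H=(p^2+\ell^2)/(2U)$ with $U=\tau^2+x>0$ is superintegrable. Its only Killing fields are the constant multiples of $\partial_z$.*

*Proof.* After multiplication by $U$, the Hamiltonian system gives
$$\dot\tau=p,\qquad\dot p=-\Omega\tau-\eta\xi,\qquad\dot\xi=H,\qquad\dot\eta=0,\qquad\dot z=\tau\ell,$$
where $\Omega=\eta^2-2H$. The functions $a=\tau+\eta\xi/\Omega$ and $b=p+\eta H/\Omega$ satisfy $\dot a=b$ and $\dot b=-\Omega a$.

The derivation $H\partial_\xi+b\partial_a-\Omega a\partial_b$ is surjective on polynomials in $a,b,\xi$ over $\mathbb R[\eta,H^{\pm1},\Omega^{-1}]$. Indeed, it is invertible on the nonzero rotational harmonics and equals $H\partial_\xi$ on the zero harmonic. So $\dot z=\dot T$ for such a polynomial $T$. Since $H,\eta,a,b,\xi,z$ are local coordinates, clearing denominators in $H$, $\eta$, $b^2+\Omega a^2$, $z-T$ gives four independent integrals.

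With $V=1/U$, the Reeb field is $f_0=V\partial_z+V_x\partial_\tau-V_\tau(\partial_x+\tau\partial_z)$, and
$$\chi^2=\tfrac14(V_{\tau\tau}-V_{xx})^2+V_{\tau x}^2=\frac{(4\tau^2-U-1)^2+16\tau^2}{U^6},\qquad f_0\chi^2=-\frac{16\tau(4\tau^2-U+1)}{U^8}.$$
These invariants are independent at $\tau=0$, $U=2$, hence on a dense set. So a Killing field has the form $\varphi\,\partial_z$. It preserves $U(dz-\tau\,dx)$ only if $\varphi$ is constant. ∎

## 5. Classification

In Lemmas 4–6 we assume that (5) holds with $\mathcal V\ne0$ of degree $m$.

**Lemma 4.** *Outside a finite set, $U$ and $w$ are analytic and $h'/h$ is rational. On each remaining interval, $U$ and $w$ belong to $K=\mathbb C(\tau,h)$.*

*Proof.* In the coordinates $(\sigma,\varepsilon)$,
$$-\varepsilon^{m-1}\mathcal V=\sum_{i=0}^m\varepsilon^i\big(a_i(\sigma)\partial_\sigma+b_i(\sigma)\,\varepsilon\partial_\varepsilon\big),$$
where $b_i(\sigma)=\beta_{m-i}(-\sigma,1)$ and $a_i(\sigma)=\alpha_{m-i}(-\sigma,1)+\sigma b_i(\sigma)$. Put $k=(hU)''/8$. By (3), the identity $\mathcal VI=0$ gives
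$$a_0h'+b_0h=0,\qquad a_0k'+3b_0k+a_2h'+b_2h=0.\tag{9}$$
Since $(a_0,b_0)\ne0$ and $h>0$, the polynomial $a_0$ is nonzero.

Choose $G$ with $G''=w$. Integrating (7) and putting $(\xi,\eta)=(-\tau,1)$, we obtain
$$a_0G'-b_0G+c(\tau)=0,\qquad\text{that is,}\qquad(hG)'=-ch/a_0,\tag{10}$$
with a polynomial $c$. Equations (9) and (10) prove analyticity away from the zeros of $a_0$.

They also show that
$$Y=\big(1,\ k/h^3,\ (hU)',\ hU,\ hG\big)$$
solves a linear system over $K$ with a strictly triangular matrix. Both $U$ and $1/U=G''/h$ are $K$-linear combinations of the components of $Y$.

The differential Galois group of such a system is unipotent, and its fixed field in the Picard–Vessiot extension is $K$ [12]. This group is generated by one-parameter subgroups $\phi_s$ that act on solutions polynomially in $s$. Thus $\phi_s(U)$ and $\phi_s(1/U)$ are polynomials in $s$ with product 1, so they do not depend on $s$. Hence $U\in K$ and $w=h/U\in K$. ∎

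We now work on one of these intervals.

**Lemma 5.** *If $h$ is transcendental over $\mathbb C(\tau)$, then the structure has type I.*

*Proof.* The maps $h\mapsto\lambda h$, $\lambda\in\mathbb C^*$, are differential automorphisms of $K$. By (9) and (10), both $U$ and $1/U$ arise from rational functions and $h^{\pm1}$ by sums, products, derivatives and primitives. So they satisfy linear differential equations over $\mathbb C(\tau)$, and their orbits span finite-dimensional spaces. As rational functions of $h$, they can therefore have poles only at $0$ and $\infty$. Thus $U=r(\tau)h^n$ with $r$ rational.

Suppose $n=0$, so that $w=h/r$. By (10), $w=G''=r_1G+r_2$ with rational $r_i$. Hence $G=r_3h+r_4$ with rational $r_3\ne0$ and $r_4$. Comparing the terms with $h^2$ in (10) gives $(r_3h^2)'=0$, so $h$ is algebraic, a contradiction. Therefore $n\ne0$, and $\gamma_1,\gamma_2$ are algebraically independent.

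By Lemma 2 we may apply $h\mapsto\lambda h$ to (6). Replace also $(\xi,\eta)$ by $(s\xi,s\eta)$, where $s^2=\lambda^n$. We find that (6) is solvable for the pair $\alpha(s\xi,s\eta)$, $\beta(s\xi,s\eta)$, for every $s\ne0$. By linearity we may assume that $\mathcal V$ is homogeneous of degree $m$.

With $Q=gP$, equation (5) becomes
$$\mathcal V\big(\sqrt{1-W^2}\big)=\big(Q\sqrt{1-W^2}\big)_y .$$
The left side vanishes to order $m+1$ at $\xi=\eta=0$. So, modulo terms of degree $m+1$, we have $Q=C(\xi,\eta)/\sqrt{1-W^2}$ with $C$ independent of $y$. Hence $Q_{m-1}$ is an even polynomial in $W$ with coefficients depending only on $\zeta=(\xi,\eta)$.

Equation (7) reads $(WQ_{m-1})_y=\mathcal V(W)$, that is,
$$q_\zeta(\langle\zeta,\gamma\rangle)\,\langle\zeta,\gamma_y\rangle=\langle\mathcal V(\zeta),\gamma\rangle,\tag{11}$$
where $q_\zeta$ is an even polynomial. Two generic values $\zeta_1,\zeta_2$ give $\gamma_y=\Phi(\gamma)$, where $\Phi$ is a rational vector field with poles only on lines $\langle\zeta_i,\gamma\rangle=\mathrm{const}$. By algebraic independence $\Phi$ is unique. Another pair of values shows that it has no poles.

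Now (11) is an identity between polynomials in $\gamma$ with a nonzero linear right side. So the even polynomial $q_\zeta$ is constant, and $\Phi$ is linear. ∎

Let now $h$ be algebraic. Then $h$ is a constant times a product of rational powers of linear functions. The functions $U,w,P$ are algebraic, and (5) persists under analytic continuation and complex changes (2).

By a *period* we mean an integral of $wR\,d\tau$ along a path on the Riemann surface of $(h,R)$ which is closed or joins two simple zeros of $U-\ell^2$. It is a germ of a function of generic $(\xi,\eta)$. By (5), $\mathcal V$ annihilates every period. So *any two periods are functionally dependent*. We use this through two observations.

**(A)** Suppose that, under rescalings of $\tau$ and affine changes of $(\xi,\eta)$, constant multiples of $wR\,d\tau$ converge to a model form whose periods are quasi-homogeneous of one nonzero weight. Then the periods of the model are proportional, with constant ratios. Indeed, $d\Pi_1\wedge d\Pi_2=0$ holds in the limit, and contraction with the Euler field gives $\Pi_1d\Pi_2=\Pi_2d\Pi_1$.

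**(B)** Suppose that for some parameter value the radicand of a model has a simple zero, and also a double zero that splits when the parameters vary. Suppose the factor before the root is holomorphic and nonzero at the double zero. Then the periods are not all proportional. Indeed, near the double zero the radicand is $\delta-s^2$ in a suitable coordinate. The period between $\pm\sqrt\delta$ is a nonzero holomorphic function, while the period from $\sqrt\delta$ to the simple zero contains $\delta\log\delta$.

Let $\Gamma$ be the compact Riemann surface of the field $\mathbb C(\gamma_1,\gamma_2)=\mathbb C(\tau,g)$. Given a point of $\Gamma$, arrange by (2) that $\tau=0$ there. Let $u,v\in\mathbb Q$ be the leading exponents of the Puiseux series of $U,w$ in $\tau$.

**Lemma 6.** *Let $h$ be algebraic, and consider a point of $\Gamma$ with $u\in\{0,1,2\}$.*

1. *Either $v\in\mathbb Z$ or $(u,v)=(1,-\frac32)$. In the first case $U$ and $w$ are meromorphic in $\tau$ at this point.*
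2. *If $v$ is a negative integer, then $U$ is a polynomial of degree at most 2. Moreover, the structure has type II, or $h$ is rational and this point is its only pole on $\mathbb P^1$.*
3. *If $U$ is not a polynomial of degree at most 2 and $u\ne1$, then $u=0$, $v\ge0$, $g$ is holomorphic in $\tau$, and $g''(0)\ne0$.*

*Proof.* (1) Rescale $\tau,\xi,\eta$ with weights $1,\frac u2,\frac u2-1$. Up to constants, the model is $\tau^v\sqrt{\tau^u-\ell^2}\,d\tau$, of weight $v+1+\frac u2$. If this weight is zero, the alternative holds.

Otherwise suppose $v\notin\mathbb Z$. The radicand is quadratic, and the ratio of its zeros is a nonconstant algebraic function of $(\xi,\eta)$. Rescale the zeros to $c\pm1$ and take $c$ small. Consider the two paths that start at a zero, go round $\tau=0$, and return. Up to a common factor and nonzero constants, their periods are $E(c)$ and $E(-c)$, where
$$E(c)=\int_0^{1+c}\tau^v\sqrt{1-(\tau-c)^2}\,d\tau$$
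is continued analytically in $v$. In terms of the beta function,
$$E(0)=\tfrac12\mathrm B\big(\tfrac{v+1}2,\tfrac32\big),\qquad E'(0)=\tfrac12\mathrm B\big(\tfrac v2+1,\tfrac12\big).$$
Both are finite and nonzero. So $E(c)/E(-c)$ is not constant, contrary to (A).

If $v\in\mathbb Z$, then $h$ has the integer exponent $u+v$ and is meromorphic. So are $U,w\in K$.

(2) Write $w=\sum w_k\tau^k$. Integrate $wR\,d\tau$ over a small fixed circle around $0$, with $\sigma$ inside it and $\varepsilon$ small. Expanding $R=i\ell\sqrt{1-U/\ell^2}$, we get the period
$$\Pi=c_0(w_{-2}-w_{-1}\sigma)\,\varepsilon^{-1}+\sum_{j\ge1}c_j\,[wU^j]_+^{(2j-2)}(\sigma)\,\varepsilon^{2j-1}.$$
Here all $c_j\ne0$, and $[\ \cdot\ ]_+$ is the holomorphic part of a Laurent series. By $\mathcal V\Pi=0$ and (9), the first nonzero term, if there is one, is a constant multiple of $(h(\sigma)\varepsilon)^{2j-1}$.

Suppose $w_{-1}=w_{-2}=0$. Then $v\le-3$, so $h$ has a pole at $0$. All coefficients of $\Pi$ are holomorphic there, hence $\Pi=0$. Thus $wU^j$ is a Laurent polynomial of degree at most $2j-3$ for every $j\ge1$. It follows that $U$ is rational, has no finite poles, and has degree at most 2. The case $j=1$ shows that $0$ is the only pole of $h$.

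Otherwise $h=\mathrm{const}/(w_{-2}-w_{-1}\tau)$. If $w_{-2}\ne0$, then $u+v=0$ and $v\le-2$. If $w_{-2}=0$, then $u+v=-1$ and $v\ne-2$. This leaves three cases:

| $(u,v)$ | $\operatorname{Res}_{\tau=0}wR\,d\tau$ |
|---|---|
| $(2,-2)$ | $i(w_{-1}\xi+w_{-2}\eta)$ |
| $(0,-1)$ | $w_{-1}\sqrt{U(0)-\xi^2}$ |
| $(2,-3)$ | $i\big(w_{-1}\xi-w_{-3}U''(0)/(4\xi)\big)$ |

Each residue is a nonconstant function of one linear form in $\xi,\eta$. The period $I$ is functionally dependent on it, so Lemma 1 gives type II.

(3) By items 1 and 2, $w$ and $g$ are holomorphic, and $g$ is not linear. Write $g=g_0+g_1\tau+c\tau^r+\dots$ with $c\ne0$ and $r\ge2$. Here $g_0\ne0$ if $u=0$, while $g_0=0\ne g_1$ if $u=2$. Put
$$\tau=\rho s,\qquad\xi=g_0-\rho^rb,\qquad\eta=g_1-\rho^{r-1}a,\qquad\rho\to0 .$$
Since $R^2=(g+\ell)(g-\ell)$, the model is
$$s^v\sqrt{s^{u/2}(cs^r+as+b)}\;ds .$$
It has positive weight $v+1+\frac u4+\frac r2$. Choose $a,b$ so that the last factor under the root is $c(s^r-rs+r-1)$. Its only multiple zero is the double zero $s=1$. If $r\ge3$ or $u=2$, the radicand also has a simple zero, and (B) contradicts (A). Hence $u=0$ and $r=2$. ∎

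We can now prove the main result.

**Theorem 4.** *Let a smooth 3D contact SR structure have two commuting Killing fields that are linearly independent at a point. It is superintegrable near this point if and only if it has type I, II or III there. In particular, the superintegrable structures of this kind that are not locally left-invariant are exactly the structures (1) with polynomials $U,w$, not both constant, and $\deg U\le2$.*

*Proof.* Sufficiency was shown in Section 3 and Theorem 2. For necessity, Lemmas 3–5 and the Remark reduce the problem to the case where (5) holds with $\mathcal V\ne0$ and $h$ is algebraic.

*Case 1: $U$ is a polynomial of degree at most 2.* Then $u\in\{0,1,2\}$ at every point. The function $w=h/U$ is a product of powers of linear functions. By (2), its exponents $v$ over $\mathbb P^1$ sum to $-3$.

Suppose some $v$ is a negative integer and the structure is not of type II. By Lemma 6(2), $w$ is rational, and each pole of $w$ is the only pole of $h$. So $w$ has exactly one pole. This pole is real, because $w$ is real in the original coordinate. Moving it to infinity gives type III.

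Suppose no $v$ is a negative integer. By Lemma 6(1), the sum can be $-3$ only if $U$ has two simple zeros, with $v=-\frac32$ at both and $v=0$ elsewhere. After a complex change (2), $U=\tau$ and $w=c\tau^{-3/2}$. Then $\gamma=(\tau^{-1/2},\tau^{1/2})$ and $dy=c\,d\tau/\tau$, so $\gamma_y=A\gamma$. In the original coordinates $A$ is real, since $\gamma$ is real and spans the plane. This is type I.

*Case 2: $U$ is not such a polynomial.* Consider the meromorphic quadratic differential
$$\omega=\frac{\det(\gamma_\tau,\gamma_{\tau\tau})}{\det(\gamma,\gamma_\tau)}\,d\tau^2=\frac{g''}g\,d\tau^2$$
on $\Gamma$. The first expression shows that it depends neither on the parameter nor on the linear coordinates.

By Lemma 6(3), there are no points with $u=2$. At points with $u=0$, the function $\tau$ is a local coordinate and $\omega$ is holomorphic and nonzero. At every other point $\omega\sim\frac u2(\frac u2-1)\,d\tau^2/\tau^2$ has a double pole.

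Let $\nu$ be the number of points with $u\ne0$. Since $\gamma$ has a pole, $\nu\ge1$. The degree of $\omega$ is
$$4\operatorname{genus}(\Gamma)-4=-2\nu .$$
Hence $\Gamma=\mathbb P^1$ and $\nu=2$. Choose a coordinate $t$ in which these two points are $0$ and $\infty$.

The map $\tau:\Gamma\to\mathbb P^1$ is unramified on $\mathbb C^*$, so $\tau=t^n$ after a change (2). Moreover, $\gamma$ is finite and nonzero on $\mathbb C^*$. After scaling we therefore have
$$\gamma=(t^a,t^b)$$
with distinct integers $a,b$. They are coprime, because $\gamma$ generates the function field of $\Gamma$. Also $ab(a+b)\ne0$, since otherwise $U$ would be $1$, $\tau^2$ or $\tau$.

Write $dy=f(t)\,dt/t$. By Lemma 6(3), no branch of the algebraic function $f$ has a pole on $\mathbb C^*$. Let $f\sim ct^\mu$ at $0$ or at $\infty$. Rescaling $t$ gives the model
$$t^{\mu-1}\sqrt{1-W^2}\,dt,\qquad W=\xi t^a+\eta t^b,$$
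of weight $\mu$.

Take $W=(bt^a-at^b)/(b-a)$. Its critical points in $\mathbb C^*$ satisfy $t^{b-a}=1$ and $W=t^a$. So the only multiple root of $W=1$ is the double root $t=1$. The number of roots in $\mathbb C^*$, with multiplicity, is $\max(a,b,0)-\min(a,b,0)$. Hence there is also a simple root, unless $\{a,b\}=\pm\{1,2\}$. In that case $W=2s-s^2$ with $s=t^{\pm1}$, and $W=-1$ has simple roots.

Thus (B) always applies, and (A) forces $\mu=0$. The algebraic function $f$ has no poles, so it is constant. Therefore $\gamma_y=A\gamma$, and the structure has type I.

The last assertion follows from Theorem 2(2), since constant $U,w$ give the Heisenberg group. ∎

## 6. Conclusion

The four integrals found in [10] are the most a 3D contact SR structure can have, but they do not characterize left-invariant structures. With two commuting Killing fields, the superintegrable structures are locally:

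- type I: left-invariant structures on the groups $\mathbb R\ltimes\mathbb R^2$;
- type II: the standard structures on the Heisenberg group, $\mathrm{SU}(2)$ and $\mathrm{SL}(2)$;
- type III: the polynomial family (1), in which only the Heisenberg group is homogeneous and the least degree of a fourth integral is unbounded.

Theorem 3 shows that further examples exist with less symmetry. We have not classified those. We do not know whether a superintegrable 3D contact structure must have a Killing field, or whether a non-homogeneous one exists on a closed manifold.
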